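# Actual Step Convergence of Undiscounted Linear-TD(0) on Every Path

Claude

*Autonomous unpublished manuscript*

**Abstract**

Westerdale showed that the notional average steps of undiscounted linear-TD(0) converge when the states form a strongly connected Markov chain and the constant step size is small enough. We prove a theorem that covers both the average steps and the steps actually taken. For any finite set of feature vectors there is an explicit step size bound below which, on every sequence of states, the difference between two runs travels a finite distance and so converges. The bound involves no transition probabilities and no mixing time. Examples show that it is best possible up to a factor that depends only on the dimension. On a Markov chain, the same step sizes bring the actual adjusted value estimates to a stationary regime, whose mean square distance from Westerdale's limit is at most proportional to the step size. The unadjusted estimates can drift away.

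**Key Words:** reinforcement learning, temporal difference, undiscounted, constant step size, pathwise convergence, adaptation.

## 1 Introduction

Linear-TD(0) estimates the value of a state by a weighted sum of its features. After each state transition it adjusts the weights, by an amount proportional to a step size parameter $\varepsilon$.

Westerdale [12] proved that the undiscounted method converges, for arbitrary features and small constant $\varepsilon$, if each adjustment is replaced by its average over a fixed Markov chain. He keeps $\varepsilon$ constant because an adaptive system keeps altering its transition probabilities, and the estimates must follow. But such a system takes actual steps, and it has no fixed chain. So we would like a theorem about actual steps, with an $\varepsilon$ that is safe whatever the probabilities become. Westerdale also conjectures that on a fixed chain the actual weights converge in probability to his limit as $\varepsilon\to0$.

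A good deal is known about actual steps on a fixed aperiodic chain. Tsitsiklis and Van Roy [10] proved undiscounted convergence with decreasing step sizes, for independent features that cannot represent a constant. Zhang, Zhang and Maguluri [14] allowed constants and gave mean square bounds. Xie, Liu, Chandra and Zhang [13] allowed arbitrary features. For general linear recursions with constant step size, Srikant and Ying [8] gave mean square bounds, and Huo, Chen and Xie [4] proved convergence in distribution.

In the constant step size results of this line of work, the permitted $\varepsilon$ depends on the chain, and it shrinks as the chain mixes more slowly. That is still so in the recent work of Tian, Chen, Paschalidis and Olshevsky [9] on modified undiscounted methods. Lee and Orabona [5] remove the dependence on the conditioning of the average step, but their step sizes decrease to zero. Schapire and Warmuth [7] treat arbitrary sequences of states, but their analysis needs a discount.

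Here we need neither a chain nor a discount. Our step size bound is

$$\varepsilon_0=\mu\,\sigma^{r-1}/60^{\,r}.$$

Each transition changes the feature vector by some difference vector. Then $r$ is the dimension of the span of the differences, $\mu$ is the length of the shortest nonzero one, and $\sigma$ measures how close independent differences come to being dependent. Section 3 proves that if $\varepsilon\le\varepsilon_0$, then the difference between two runs converges on every path. Section 4 applies this to random paths and to Westerdale's conjecture. Section 5 shows that the form of $\varepsilon_0$ is right.

The closest relatives of the proof concern matrix products. Güntürk and Thao [3] showed that relaxed orthogonal projections onto finitely many subspaces of Euclidean space, applied in any order, move a point a finite total distance. Vladimirov, Elsner and Beyn [11] studied the link between finite distance and norms that decrease at every step. From these works I take the aim of bounding total distance, and the idea of an induction over subspaces. Their theorems do not apply directly, because a temporal difference step can expand, and it is harmless only because each transition begins where the previous one ended.

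## 2 Definitions and Notation

### 2.1 Flows and Runs

There are $N$ states, and the legal transitions form a strongly connected graph. We count every $i\to i$ as legal. State $i$ has a real feature vector $\boldsymbol\psi_i$, and no independence is assumed. We take $\|\boldsymbol\psi_i\|\le1$. This loses nothing, since dividing the features by $R$, multiplying the weights by $R$, and multiplying $\varepsilon$ by $R^2$ leaves the method unchanged.

> **Discount Notation:** As in [12], the discount is $\delta\in[0,1)$, so the usual discount factor is $1-\delta$. The undiscounted case is $\delta=0$.

We write
$$d_{ij}(\mathbf x)=\big((1-\delta)\boldsymbol\psi_j-\boldsymbol\psi_i\big)\cdot\mathbf x .$$

A *flow* is a sequence of non-negative $N\times N$ matrices $F^{(0)},F^{(1)},\dots$. Each is supported on legal transitions and has entries summing to 1. The column sums of $F^{(n)}$ must equal the row sums of $F^{(n+1)}$. We write $\mathbf p^{(n)}$ for the vector of row sums of $F^{(n)}$.

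Given a flow and any real payoffs $a^{(n)}_{ij}$, a *run* is a sequence of weights vectors with

$$\mathbf v_{n+1}=\mathbf v_n+\varepsilon\sum_{ij}F^{(n)}_{ij}\big(a^{(n)}_{ij}+d_{ij}(\mathbf v_n)\big)\boldsymbol\psi_i . \tag{1}$$

Two cases matter most.

**Actual steps.** A *path* is a sequence of states $i_0,i_1,\dots$ joined by legal transitions. Let $F^{(n)}$ have a single 1, in position $(i_n,i_{n+1})$. Then (1) is linear-TD(0) itself.

**Average steps.** Let $P$ be a strongly connected Markov chain that uses only legal transitions, with stationary probabilities $\tilde p_i$. Let the payoffs be excess payoffs $a_i$, meaning that $\sum_i\tilde p_ia_i=0$. The constant flow $F_{ij}=\tilde p_iP_{ij}$ gives the average step sequence of [12].

### 2.2 Flats and the Step Size Bound

The *difference* of a legal transition $i\to j$ is $\mathbf g_{ij}=\boldsymbol\psi_j-\boldsymbol\psi_i$. In the discounted case we also count the vectors $\pm\boldsymbol\psi_i$ as differences. They belong to transitions to and from an auxiliary state $\ast$ whose feature vector is zero.

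A *flat* is a subspace spanned by some of the differences. The zero subspace is a flat. We write $\Pi_V$ for orthogonal projection onto $V$. The largest flat is $\mathcal V$, its projection is $\Pi$, and its dimension is $r$. We assume $r\ge1$, since otherwise every $d_{ij}$ is zero. Note that $d_{ij}(\mathbf x)$ depends only on $\Pi\mathbf x$.

In the undiscounted case, a vector orthogonal to $\mathcal V$ adds the same amount to every value estimate. Westerdale calls such vectors *happy*, and he calls $\Pi\mathbf v$ the *sad part* of $\mathbf v$. In the discounted case, a vector orthogonal to $\mathcal V$ adds nothing. In both cases $\Pi\mathbf v$ determines the *adjusted estimates*, which are the estimates $\boldsymbol\psi_i\cdot\mathbf v$ minus their average.

Let $\mu$ be the least length of a nonzero difference. Let $\sigma$ be the least distance from a difference to a flat that does not contain it. There are finitely many flats, so $0<\sigma\le\mu\le2$. We define

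$$\Lambda=(60/\sigma)^r,\qquad \varepsilon_0=\frac{\mu}{\sigma\Lambda}=\frac{\mu\,\sigma^{r-1}}{60^{\,r}} .$$

Note that $\varepsilon_0\le30^{-r}$. In the discounted case these numbers do not depend on the size of $\delta$. If we declare every transition legal, they depend on the feature vectors alone.

## 3 Basic Convergence Proof

We shall build a potential whose decrease pays for the length of every step. In subsections 3.1 to 3.3 we assume $0<\varepsilon\le\varepsilon_0$ and study a single *move*.

A move consists of probability vectors $\mathbf p,\mathbf p'$ on the states, and amounts $f_{ij}\ge0$ on the legal transitions, such that
$$\sum_{ij}f_{ij}\le2,\qquad p'_j-p_j=\sum_i(f_{ij}-f_{ji}).$$
In the discounted case, $\ast$ and its transitions are included. The move takes $\mathbf x$ to
$$\mathbf x'=\mathbf x+\varepsilon\sum_{ij}f_{ij}\,(\mathbf g_{ij}\cdot\mathbf x)\,\boldsymbol\psi_i .$$
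In sums over transitions we abbreviate $f_{ij}$, $\mathbf g_{ij}$ and $\mathbf g_{ij}\cdot\mathbf x$ to $f$, $\mathbf g$ and $d$.

### 3.1 Each Flat has a Corrected Length

For a flat $V$, define
$$q_V(\mathbf x,\mathbf p)=\Big(\|\Pi_V\mathbf x\|^2-\varepsilon\sum_ip_i\,(\boldsymbol\psi_i\cdot\Pi_V\mathbf x)^2\Big)^{1/2}.$$
This is a seminorm in $\mathbf x$, and $\frac34\|\Pi_V\mathbf x\|\le q_V\le\|\Pi_V\mathbf x\|$.

On a stationary chain, the average step reduces squared length, to first order, by $\varepsilon$ times the average of $d^2$. (See Liu and Olshevsky [6].) The correction term in $q_V$ gives us a version of that fact without stationarity.

**Lemma 1**
*Let $q=q_V(\mathbf x,\mathbf p)$ and $q'=q_V(\mathbf x',\mathbf p')$. Then*
$$q'-q\;\le\;\varepsilon\sum_{\mathbf g\in V}f\Big(4\varepsilon|d|-\frac{d^2}{2q}\Big)+\varepsilon\sum_{\mathbf g\notin V}f\,\big(|d|+q\big).$$
*If $q=0$, then each $d$ in the first sum is zero, and we read $d^2/q$ as zero.*

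**Proof:**
Put $\mathbf z=\Pi_V\mathbf x$ and $y_i=\boldsymbol\psi_i\cdot\mathbf z$, and define
$$\mathbf w=\sum_{\mathbf g\in V}f\,d\;\Pi_V\boldsymbol\psi_i,\qquad b=\sum_{\mathbf g\in V}f|d|,\qquad t=q_V(\mathbf z+\varepsilon\mathbf w,\mathbf p').$$
Then $\|\mathbf w\|\le b\le4\|\mathbf z\|$. The triangle inequality gives
$$q'\le t+\varepsilon\sum_{\mathbf g\notin V}f|d| .$$
If $q=0$ then $t=0$ and we are done. So suppose $q>0$.

Expanding the square, we have
$$t^2\le q_V(\mathbf z,\mathbf p')^2+2\varepsilon\,\mathbf z\cdot\mathbf w+2\varepsilon^2\|\mathbf z\|\,b+\varepsilon^2b^2 .$$
We also have
$$q_V(\mathbf z,\mathbf p')^2=q^2-\varepsilon\sum f\,(y_j^2-y_i^2),\qquad \mathbf z\cdot\mathbf w=\sum_{\mathbf g\in V}f\,d\,y_i .$$
If $\mathbf g\in V$, then $d=y_j-y_i$, so $2dy_i-(y_j^2-y_i^2)=-d^2$. If $\mathbf g\notin V$, we use $y_i^2-y_j^2\le\|\mathbf z\|^2$. Therefore,
$$t^2-q^2\le-\varepsilon\sum_{\mathbf g\in V}f\,d^2+\varepsilon\|\mathbf z\|^2\sum_{\mathbf g\notin V}f+6\varepsilon^2\|\mathbf z\|\,b .$$
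Now use $t-q\le(t^2-q^2)/(2q)$ and $\|\mathbf z\|\le\frac43q$.
■

### 3.2 Differences Outside a Best Subflat have Large $d$

The gain $d^2/(2q)$ in Lemma 1 is proportional to $|d|$ only when $|d|$ is comparable to $q$. So we need to charge each transition to a flat in which its $d$ looks large. A minimization will choose the flats for us.

Put $\kappa=60/\sigma$ and $\rho=\sigma/6$. Then $\kappa\ge30$, $\rho\le\frac13$, $\kappa\rho=10$, and $\Lambda=\kappa^r$. For $0\le l<k$, define
$$c_{kl}=\kappa^k-\kappa^l\rho^{\,k-l}.$$
We have $0.9\,\kappa^k\le c_{kl}\le\kappa^k$.

We define functions $L_V(\mathbf x,\mathbf p)$ by induction. For the zero flat, $L_V=0$. For a flat $V$ of dimension $k\ge1$,
$$L_V=\min_W\big(c_{k,\dim W}\;q_V+L_W\big),$$
where $W$ ranges over the flats properly contained in $V$. I call a minimizing $W$ a *best subflat* of $V$. It depends on $\mathbf x$ and $\mathbf p$. The zero flat is always a candidate, so

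$$0.9\,\kappa^kq_V\le L_V\le\kappa^kq_V . \tag{2}$$

**Lemma 2**
*Let $V$ have dimension $k$, and let $W$ be a best subflat, of dimension $l$. Let $\mathbf g$ be a difference in $V$ but not in $W$, and let $d=\mathbf g\cdot\mathbf x$. Then:*

*(a) $q_W\le\frac{10}9\rho^{k-l}q_V$.*

*(b) $|d|\ge2\rho^{k-l}q_V$.*

*(c) If $l=0$, then $|d|\ge0.9\,\mu\,\rho^{k-1}q_V$.*

**Proof:**
We have $L_W=L_V-c_{kl}q_V\le\kappa^l\rho^{k-l}q_V$. Applying (2) to $W$ gives (a).

Let $U$ be the flat spanned by $W$ and $\mathbf g$. We claim that
$$q_U\ge0.9\,\rho^{k-l-1}q_V . \tag{3}$$
This is clear if $U=V$. Otherwise $U$ is a candidate in the minimization, so
$$c_{kl}\,q_V\le L_V\le c_{k,l+1}\,q_V+\kappa^{l+1}q_U .$$
Since $c_{kl}-c_{k,l+1}=\kappa^{l+1}\rho^{k-l-1}(1-\rho/\kappa)$, we obtain (3).

If $l=0$, then $|d|=\|\mathbf g\|\,\|\Pi_U\mathbf x\|\ge\mu\,q_U$, and (c) follows.

For (b), write $\mathbf g=\Pi_W\mathbf g+h\mathbf n$, where $\mathbf n$ is a unit vector and $h\ge\sigma$. With $\mathbf z=\Pi_W\mathbf x$ we have
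$$h\,\Pi_U\mathbf x=d\,\mathbf n+\big(h\,\mathbf z-(\Pi_W\mathbf g\cdot\mathbf z)\,\mathbf n\big).$$
The vector in large parentheses has length at most $\|\mathbf g\|\,\|\mathbf z\|\le\frac83q_W$. So by (3) and (a),
$$|d|\ge\sigma q_U-\tfrac83q_W\ge\big(5.4-\tfrac{80}{27}\big)\rho^{k-l}q_V\ge2\rho^{k-l}q_V .$$
■

In particular, $q_W\le q_V$ and $q_W\le|d|$.

### 3.3 The Potential Decreases

Our potential is $L=L_{\mathcal V}$. Unwinding the definition, $L$ is the minimum of $\sum_{s<m}c_s\,q_{V_s}$ over all chains of flats
$$\mathcal V=V_0\supsetneq V_1\supsetneq\dots\supsetneq V_m=\{0\},$$
where $c_s$ stands for $c_{\dim V_s,\dim V_{s+1}}$. In every chain, $\sum_sc_s\le\frac{30}{29}\Lambda$. This and (2) give us

$$\tfrac12\Lambda\|\Pi\mathbf x\|\le L(\mathbf x,\mathbf p)\le\Lambda\|\Pi\mathbf x\|,\qquad L(\mathbf x+\mathbf y,\mathbf p)\le L(\mathbf x,\mathbf p)+2\Lambda\|\mathbf y\| . \tag{4}$$

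**Lemma 3**
*For every move, $\;L(\mathbf x',\mathbf p')\le L(\mathbf x,\mathbf p)-\varepsilon\sum f|d|$.*

**Proof:**
Take a chain in which each flat is a best subflat of the one before, at $(\mathbf x,\mathbf p)$. Write $q_s$ and $q'_s$ for the corrected lengths in $V_s$ before and after the move. This chain attains the minimum before the move, and it is a candidate after the move. So
$$L(\mathbf x',\mathbf p')-L(\mathbf x,\mathbf p)\le\sum_{s<m}c_s(q'_s-q_s).$$
Apply Lemma 1 to each term, and collect the coefficient of $\varepsilon f$ for one transition. We must show that it is at most $-|d|$.

If $\mathbf g=0$, the coefficient is zero and so is $d$. Otherwise there is an $s$ with $\mathbf g\in V_s$ and $\mathbf g\notin V_{s+1}$. Let these two flats have dimensions $k$ and $l$. Dropping the gains from the flats before $V_s$, we see that the coefficient is at most

$$4\varepsilon\cdot\tfrac{30}{29}\Lambda\,|d|\;-\;\frac{c_s\,d^2}{2q_s}\;+\sum_{s<t<m}c_t\big(|d|+q_t\big). \tag{5}$$

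Since $\varepsilon\Lambda\le\mu/\sigma$, the first term is at most $5(\mu/\sigma)|d|$.

Suppose $l\ge1$. By Lemma 2(b),
$$\frac{c_sd^2}{2q_s}\ge0.9\,\kappa^k\rho^{k-l}|d|\ge9\kappa^l|d| .$$
For $t>s$ we have $q_t\le q_{s+1}\le|d|$, so the last sum in (5) is at most $3\kappa^l|d|$. The last two terms of (5) therefore total at most $-6\kappa|d|\le-24(\mu/\sigma)|d|$.

Suppose $l=0$. Then the last sum is empty, and Lemma 2(c) gives
$$\frac{c_sd^2}{2q_s}\ge0.4\,\mu\,\kappa^k\rho^{k-1}|d|\ge0.4\,\mu\,\kappa\,|d|=24(\mu/\sigma)|d| .$$

In both cases (5) is at most $-19(\mu/\sigma)|d|\le-|d|$.
■

### 3.4 Convergence on Every Flow

When we subtract one run from another with the same flow and payoffs, the payoffs cancel. We allow an added disturbance $\mathbf y_n$ and consider

$$\mathbf x_{n+1}=\mathbf x_n+\varepsilon\sum_{ij}F^{(n)}_{ij}\,d_{ij}(\mathbf x_n)\,\boldsymbol\psi_i+\mathbf y_n . \tag{6}$$

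**Theorem 1**
*Let $0<\varepsilon\le\varepsilon_0$ and $0\le\delta<1$. For every flow, every solution of (6), and every $n$,*
$$\tfrac12\Lambda\|\Pi\mathbf x_n\|+\varepsilon\sum_{m<n}\sum_{ij}F^{(m)}_{ij}\,|d_{ij}(\mathbf x_m)|\;\le\;\Lambda\|\Pi\mathbf x_0\|+2\Lambda\sum_{m<n}\|\mathbf y_m\| . \tag{7}$$
*In particular, the difference $\mathbf x_n$ of two runs with the same flow and payoffs converges, and*
$$\sum_{n=0}^\infty\|\mathbf x_{n+1}-\mathbf x_n\|\le\Lambda\|\Pi\mathbf x_0\| .$$

**Proof:**
If $\delta=0$, an undisturbed step is a move from $\mathbf p^{(n)}$ to $\mathbf p^{(n+1)}$ with $f=F^{(n)}$.

If $\delta>0$, we send the fraction $\delta$ of each transition through $\ast$. That is, we put
$$f_{ij}=(1-\delta)F^{(n)}_{ij},\qquad f_{i\ast}=\delta\,p^{(n)}_i,\qquad f_{\ast j}=\delta\,p^{(n+1)}_j .$$
This is a move from $\mathbf p^{(n)}$ to $\mathbf p^{(n+1)}$, with total amount $1+\delta$. Transitions out of $\ast$ do not change $\mathbf x$, and
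$$d_{ij}(\mathbf x)=(1-\delta)\,\mathbf g_{ij}\cdot\mathbf x+\delta\,\mathbf g_{i\ast}\cdot\mathbf x .$$
So the move produces the undisturbed step, and $\sum f|d|\ge\sum_{ij}F^{(n)}_{ij}|d_{ij}(\mathbf x_n)|$.

In both cases, Lemma 3 and (4) give
$$L(\mathbf x_{n+1},\mathbf p^{(n+1)})\le L(\mathbf x_n,\mathbf p^{(n)})-\varepsilon\sum_{ij}F^{(n)}_{ij}|d_{ij}(\mathbf x_n)|+2\Lambda\|\mathbf y_n\| .$$
Summing and using (4) gives (7). The last statement follows because $\|\boldsymbol\psi_i\|\le1$.
■

### 3.5 Average Steps and Actual Steps

Take the average step flow of a chain $P$. We use the following facts from [12, section 3]. The quadratic form
$$Q(\mathbf x)=-\sum_{ij}F_{ij}\,d_{ij}(\mathbf x)\,(\boldsymbol\psi_i\cdot\mathbf x)$$
is positive definite on $\mathcal V$. Every average step lies in $\mathcal V$. There is exactly one $\mathbf u\in\mathcal V$ at which the average step is zero.

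The constant sequence $\mathbf u$ is a run. So by Theorem 1 every run converges, and its limit must be $\mathbf u+(\mathbf v_0-\Pi\mathbf v_0)$. This is Westerdale's convergence theorem.

For that particular flow, any $\varepsilon<1$ will do, by a standard calculation (compare [2]). Stationarity gives $2Q(\mathbf x)\ge\sum F_{ij}d_{ij}(\mathbf x)^2$. So $\mathbf x_n=\mathbf v_n-\mathbf u$ satisfies
$$\|\mathbf x_{n+1}\|^2\le\|\mathbf x_n\|^2-2\varepsilon(1-\varepsilon)\,Q(\mathbf x_n),$$
and $\Pi\mathbf x_n\to0$. Section 5 shows that actual steps can need a far smaller $\varepsilon$.

Now take a path, with payoff $a^{(n)}$ at time $n$. Write $e_n(\mathbf v)=a^{(n)}+d_{i_ni_{n+1}}(\mathbf v)$ for the temporal difference error. The actual run keeps up with any moving target.

**Theorem 2**
*Let $\varepsilon\le\varepsilon_0$. For every path, all payoffs, and every sequence of vectors $\mathbf z_0,\mathbf z_1,\dots$, the actual run satisfies*
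$$\sum_{m<n}|e_m(\mathbf v_m)|\le(1+2\Lambda)\sum_{m<n}|e_m(\mathbf z_m)|+\frac{2\Lambda}{\varepsilon}\Big(\|\mathbf v_0-\mathbf z_0\|+\sum_{m<n}\|\mathbf z_{m+1}-\mathbf z_m\|\Big).$$

**Proof:**
The vectors $\mathbf x_m=\mathbf v_m-\mathbf z_m$ satisfy (6) with $\mathbf y_m=\varepsilon\,e_m(\mathbf z_m)\boldsymbol\psi_{i_m}-(\mathbf z_{m+1}-\mathbf z_m)$. Also $e_m(\mathbf v_m)=e_m(\mathbf z_m)+d_{i_mi_{m+1}}(\mathbf x_m)$. Apply (7).
■

Without a discount, no such comparison holds for any power of the errors above the first. Take scalar features $\psi_1=1$ and $\psi_2=0$, and start with weight zero. Stay in state 1 for $n$ steps with payoff 1, and then go to state 2 with payoff 0. The fixed weight zero makes $n$ errors of size 1, while the run ends with an error of size $\varepsilon n$. This example also shows that a single run can be unbounded on an arbitrary path. That is why Theorem 1 is about differences.

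## 4 Random Paths

In this section the steps are actual steps, and $\varepsilon\le\varepsilon_0$. Put $\omega=1$ if $\delta=0$, and $\omega=\delta$ otherwise. Define $\beta=\varepsilon\omega\sigma/(2\Lambda)$.

### 4.1 Visiting Every State Shrinks the Potential

**Lemma 4**
*Let $\mathbf x_t$ be an undisturbed solution of (6) on a path, and write $L_t=L(\mathbf x_t,\mathbf p^{(t)})$. If $i_m,\dots,i_{n-1}$ include all $N$ states, then $L_n\le(1-\beta)L_m$.*

**Proof:**
Put $B=L_m-L_n$. By Lemma 3, the sum of $\varepsilon f|d|$ over these moves is at most $B$. So $\mathbf x_t$ travels a distance of at most $B$.

There is a basis $\mathbf g_1,\dots,\mathbf g_r$ of $\mathcal V$ consisting of differences, each of which carries an amount $f\ge\omega$ in one of these moves. If $\delta=0$, choose them from the transitions taken. If $\delta>0$, choose them from the transitions to $\ast$. Since $2r\varepsilon\le1$, we have
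$$\sum_k|\mathbf g_k\cdot\mathbf x_m|\le\frac B{\varepsilon\omega}+2rB\le\frac{2B}{\varepsilon\omega}.$$
Each $\mathbf g_k$ is at distance at least $\sigma$ from the span of the others, so the dual basis vectors have length at most $1/\sigma$. Hence the left side is at least $\sigma\|\Pi\mathbf x_m\|\ge\sigma L_m/\Lambda$. So $B\ge\beta L_m$.
■

### 4.2 Changing Probabilities

We say a random path *covers in time $T$* if the following holds for every $n$. Given the whole history up to time $n$, the probability that $i_n,\dots,i_{n+T-1}$ include all states is at least $\frac12$.

Every strongly connected chain covers in some time $T$. But the definition also lets the probabilities change at every step, by any amount, in response to the current weights.

For a random quantity $X$ and $k\ge1$, write $\|X\|_k=(\mathrm E\|X\|^k)^{1/k}$.

**Theorem 3**
*Suppose the path covers in time $T$ and the payoffs have modulus at most $\alpha$. Then for every starting vector $\mathbf v_0$, every $k\ge1$, and every $n$,*
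$$\|\Pi\mathbf v_n\|_k\le2\Big(1-\frac\beta{2k}\Big)^{\lfloor n/T\rfloor}\|\mathbf v_0\|+\frac{8k\alpha T\Lambda}{\omega\sigma}.$$

**Proof:**
Let $M_{m,n}$ be the random linear map that takes $\mathbf x_m$ to $\Pi\mathbf x_n$ in the undisturbed recursion (6). Starting at time $m$, mark off $\lfloor(n-m)/T\rfloor$ blocks of $T$ steps. Let $c$ be the number of blocks that include all states. By Lemmas 3 and 4 and by (4), the operator norm of $M_{m,n}$ is at most $2(1-\beta)^c$.

Conditioning block by block gives
$$\mathrm E(1-\beta)^{kc}\le\mathrm E(1-\beta)^c\le(1-\beta/2)^{\lfloor(n-m)/T\rfloor}.$$
Since $(1-\beta/2)^{1/k}\le1-\beta/(2k)$, we obtain
$$\|M_{m,n}\|_k\le2\Big(1-\frac\beta{2k}\Big)^{\lfloor(n-m)/T\rfloor}. \tag{8}$$
On each path we have
$$\Pi\mathbf v_n=M_{0,n}\mathbf v_0+\varepsilon\sum_{m=0}^{n-1}a^{(m)}M_{m+1,n}\boldsymbol\psi_{i_m}.$$
By (8) and Minkowski's inequality, the second term has $k$-norm at most $4k\alpha T\varepsilon/\beta$. Substitute the value of $\beta$.
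■

The time $T$ affects the size of the bound, but it has no effect on the permitted $\varepsilon$.

### 4.3 Convergence in Probability

Now fix a strongly connected chain $P$, periodic or not, with excess payoffs $a_i$. Let $\mathbf u$ be the average step limit of subsection 3.5. We take the chain to be stationary and defined at all integer times. To start in a given state $i$, we condition on the event $i_0=i$, which has positive probability.

**Theorem 4**
*For every $\varepsilon\le\varepsilon_0$ there is a stationary sequence $\mathbf w_n$ such that, for every $\mathbf v_0$, the vector $\Pi\mathbf v_n-\mathbf w_n$ tends to zero geometrically, both almost surely and in every $k$-norm. There is a constant $C$, independent of $\varepsilon$, such that*
$$\mathrm E\|\mathbf w_n-\mathbf u\|^2\le C\varepsilon .$$

**Proof:**
Define
$$\mathbf w_n=\varepsilon\sum_{m=-\infty}^{n-1}a_{i_m}M_{m+1,n}\boldsymbol\psi_{i_m}.$$
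By (8), the sum converges almost surely and in every $k$-norm, and $\|\mathbf w_n\|_k$ has a bound independent of $\varepsilon$. The pairs $(i_n,\mathbf w_n)$ are stationary. We have $\Pi\mathbf v_n-\mathbf w_n=M_{0,n}(\mathbf v_0-\mathbf w_0)$. So the first claim follows from (8), the Cauchy–Schwarz inequality, and the Borel–Cantelli lemma.

For the second claim we use the standard Poisson equation method [1]. Put $\mathbf x_n=\mathbf w_n-\mathbf u$. Then
$$\mathbf x_{n+1}=\mathbf x_n+\varepsilon\,\mathbf k_{i_ni_{n+1}}(\mathbf x_n),\qquad\text{where}\quad\mathbf k_{ij}(\mathbf x)=\big(a_i+d_{ij}(\mathbf u+\mathbf x)\big)\Pi\boldsymbol\psi_i .$$
For $\mathbf x\in\mathcal V$, define $G_i(\mathbf x)=\sum_jP_{ij}\,\mathbf x\cdot\mathbf k_{ij}(\mathbf x)$. Then $\sum_i\tilde p_iG_i=-Q$.

The vector $\mathbf x_n$ depends only on the states up to time $n$. So expanding $\mathrm E\|\mathbf x_{n+1}\|^2=\mathrm E\|\mathbf x_n\|^2$ and using the moment bounds gives $\mathrm E\,G_{i_n}(\mathbf x_n)=O(\varepsilon)$.

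The range of $I-P$ consists of the vectors whose $\tilde{\mathbf p}$-average is zero. Solving coefficient by coefficient, we find polynomials $J_i$ of degree at most 2, independent of $\varepsilon$, with $J_i-\sum_jP_{ij}J_j=G_i+Q$. The Markov property and stationarity give
$$\mathrm E\big[G_{i_n}(\mathbf x_n)+Q(\mathbf x_n)\big]=\mathrm E\big[J_{i_{n+1}}(\mathbf x_{n+1})-J_{i_{n+1}}(\mathbf x_n)\big]=O(\varepsilon).$$
So $\mathrm E\,Q(\mathbf x_n)=O(\varepsilon)$, and $Q$ is positive definite on $\mathcal V$.
■

By Chebyshev's inequality, for every $\theta>0$ and every start,
$$\lim_{\varepsilon\to0}\;\limsup_{n\to\infty}\;\Pr\big(\|\Pi\mathbf v_n-\mathbf u\|>\theta\big)=0 .$$
So Westerdale's conjecture holds for the adjusted estimates. It holds for the whole weights vector if every $\boldsymbol\psi_i$ is in $\mathcal V$, because then $\mathbf v_n-\Pi\mathbf v_n$ never changes. That covers the discounted case. It also covers the undiscounted case when the features cannot represent a nonzero constant.

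### 4.4 The Happy Part can Drift

In the remaining case, the conjecture can fail for the whole weights vector. Let $\mathbf h$ and $\mathbf b$ be orthonormal. Take the deterministic cycle of three states with feature vectors $\mathbf h$, $\mathbf h+\mathbf b$, $\mathbf h-\mathbf b$ and excess payoffs $-2,1,1$. (We do not normalize the features here.) Let $\delta=0$ and $0<\varepsilon<1$. The average step sequence that starts at zero stays at zero.

Let $\xi=\mathbf v\cdot\mathbf b$ at the start of an actual lap. The three errors are
$$e_1=\xi-2,\qquad e_2=1-2\xi,\qquad e_3=1+\xi+\varepsilon e_2 .$$
The lap adds $\varepsilon(e_2-e_3)$ to $\xi$. This is an affine map with slope $(1-\varepsilon)(1-2\varepsilon)$. So $\xi$ tends to its fixed point, where $e_2=e_3=3/(3-2\varepsilon)$.

The lap adds $\varepsilon(e_1+e_2+e_3)=\varepsilon^2e_2$ to $\mathbf v\cdot\mathbf h$. Hence every unadjusted estimate tends to infinity, however small $\varepsilon$ is.

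## 5 The Step Size Bound is Sharp

We always have $\sigma\le\mu\le2$. We now show that $\mu\,\sigma^{r-1}$ is the right order both when $\mu$ is of order 1 and when $\mu=\sigma$.

**Theorem 5**
*Let $r\ge2$ and $s\in\{\frac12,\frac13,\frac14,\dots\}$. Let $\delta=0$, and let all payoffs be zero. There are feature vectors of length at most 1 and legal transitions, with $\mathcal V=\mathbb R^r$, of each of the following kinds.*

*(a) Here $\mu=\frac12$ and $\sigma\ge s/(6\sqrt r)$. Whenever $6(2s)^{r-1}\le\varepsilon<1$, some actual run on a periodic path grows exponentially.*

*(b) Here $\mu=\sigma=s/2$. Whenever $128(r+1)s^r\le\varepsilon<1$, some run on a periodic flow grows exponentially.*

The zero sequence is also a run. So in both families, for small $s$, the conclusion of Theorem 1 fails at a step size at most $C_r\,\varepsilon_0$, where $C_r$ depends only on $r$. The rest of this section is the proof.

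### 5.1 Tours and Clearings

We use feature vectors of length at most 2 and a step size $\varepsilon<\frac14$. At the end we halve the features, which halves $\mu$ and $\sigma$ and multiplies $\varepsilon$ by 4. Let $\mathbf b_1,\dots,\mathbf b_r$ be an orthonormal basis, and write $\mathbf h=\mathbf b_r$.

Fix a home distribution on the states. A *tour* is a finite flow that begins and ends at home. It acts linearly on the weights. A linear map is *available* if it is a limit of the maps of tours. Products and limits of available maps are available.

It is enough to find an available map with an eigenvalue greater than 1. The spectral radius is continuous, so some tour then has spectral radius greater than 1, and we repeat that tour forever.

Let $W_k$ be the span of $\mathbf b_1,\dots,\mathbf b_k$, for $k<r$. A *clearing* of $W_k$ is an available map that fixes every vector orthogonal to $W_k$ and sends $W_k$ into the multiples of $\mathbf h$. It is *plain* if it sends $W_k$ to zero.

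We begin with a clearing of $W_1$ that leaves a small multiple of $\mathbf h$ behind. Each further dimension magnifies that multiple by a factor of order $1/s$.

### 5.2 A Single Path

Home is a state with feature vector $\mathbf h$. The other states have feature vectors $\mathbf h+\mathbf g$, where $\mathbf g$ is one of
$$\pm\mathbf b_1,\qquad \mathbf b_1+s\mathbf h,\qquad \mathbf b_1-s\mathbf b_k,\qquad \mathbf b_1-\mathbf b_k\qquad(2\le k\le r-1).$$
Transitions to and from home are legal, and so is $\mathbf h+\mathbf b_1\to\mathbf h-\mathbf b_1$. So $\mu=1$.

**The value of $\sigma$.** Take a flat and a difference $\mathbf g$ outside it. Extend $\mathbf g$ and a basis of differences for the flat to a basis of $\mathbb R^r$ consisting of differences. Let $\mathbf y$ be the dual basis vector belonging to $\mathbf g$.

By counting, the basis contains either a multiple of $\mathbf b_1$ or, up to sign, both $\mathbf b_1-s\mathbf b_k$ and $\mathbf b_1-\mathbf b_k$ for some $k$. Either way, $|\mathbf y\cdot\mathbf b_1|\le1/(1-s)\le2$. Every other axis occurs in some basis vector, so every other coordinate of $\mathbf y$ has modulus at most $3/s$. The distance from $\mathbf g$ to the flat is at least $1/\|\mathbf y\|$. So $\sigma\ge s/(3\sqrt r)$.

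**Trips.** The *trip along* $\mathbf g$ is the tour $\mathbf h\to\mathbf h+\mathbf g\to\mathbf h$. Its map is
$$\mathbf x\mapsto\mathbf x-\varepsilon(\mathbf g\cdot\mathbf x)\big(\mathbf g+\varepsilon(\mathbf g\cdot\mathbf h)(\mathbf h+\mathbf g)\big). \tag{9}$$
If $\mathbf g\cdot\mathbf h=0$, then repeated trips converge to the orthogonal projection that removes the $\mathbf g$ component. In particular, $W_1$ has a plain clearing.

**The first clearing.** Let $\xi=\mathbf x\cdot\mathbf b_1$. The tour $\mathbf h\to\mathbf h+\mathbf b_1\to\mathbf h-\mathbf b_1\to\mathbf h$ multiplies $\xi$ by $(1-\varepsilon)(1-2\varepsilon)$ and adds $-2\varepsilon^2\xi\,\mathbf h$. Repeating it gives a clearing of $W_1$ with $\mathbf b_1\mapsto-\tau_1\mathbf h$, where
$$\tau_1=2\varepsilon/(3-2\varepsilon)\ge2\varepsilon/3 .$$

**Magnifying.** Let $2\le k\le r-1$. Suppose $W_{k-1}$ has a plain clearing, and also a clearing $Z$ with $\mathbf b_1\mapsto-\tau_{k-1}\mathbf h$. Apply the plain clearing. Then repeat the following round: make the trip along $\mathbf b_1-s\mathbf b_k$, and apply $Z$.

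If $\xi$ is the $\mathbf b_k$ coordinate, a round multiplies $\xi$ by $1-\varepsilon s^2$ and adds $-\varepsilon s\,\xi\,\tau_{k-1}\mathbf h$. In the limit we have a clearing of $W_k$ with $\mathbf b_1\mapsto0$ and $\mathbf b_k\mapsto-(\tau_{k-1}/s)\mathbf h$.

Precede this by the projection that removes the $\mathbf b_1-\mathbf b_k$ component. That projection sends $\mathbf b_1$ to $\frac12(\mathbf b_1+\mathbf b_k)$. We obtain a clearing of $W_k$ with $\mathbf b_1\mapsto-\tau_k\mathbf h$, where $\tau_k=\tau_{k-1}/(2s)$. Using the plain clearing in place of $Z$ gives a plain clearing of $W_k$.

**Growth.** Put $\tau=\tau_{r-1}$. Make the trip along $\mathbf b_1+s\mathbf h$, and then apply the clearing of $W_{r-1}$ with $\mathbf b_1\mapsto-\tau\mathbf h$. By (9), this multiplies $\mathbf h$ by
$$1+\varepsilon s\big((1+\varepsilon s)(\tau-s)-\varepsilon s\big).$$
That exceeds 1 if $\tau\ge2s$, and so it does if $\varepsilon\ge\frac32(2s)^{r-1}$. Halving the features proves (a).

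If we give each position in the growing tour a state of its own, we obtain a strongly connected Markov chain. On that chain the average steps converge, by subsection 3.5, while the actual steps diverge exponentially.

### 5.3 A Flow on a Grid

Now the feature vectors are the points of the grid $(s\mathbb Z)^r$ of length at most 2. Transitions between neighbors are legal. The flats are the coordinate subspaces, so $\mu=\sigma=s$.

Divide the probability equally among $r+1$ walkers. We move one walker at a time while the others stay put, so each step is an actual step with step size $\eta=\varepsilon/(r+1)$. Two walkers have their home at $\mathbf h$. The others have their homes at $\mathbf b_1,\dots,\mathbf b_{r-1}$.

**The first clearings.** Let $\xi$ be the $\mathbf b_1$ coordinate at the start of a walk. Walking straight from $\mathbf h$ to $\mathbf h\pm\mathbf b_1$ multiplies $\xi$ by $A$ and adds $\pm B\xi\,\mathbf h$. Walking back multiplies $\xi$ by $A'$ and adds $\mp B'\xi\,\mathbf h$. Here
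$$A=\prod_{j=0}^{1/s-1}(1+\eta js^2),\qquad A'=\prod_{j=1}^{1/s}(1-\eta js^2),\qquad B\ge0,\qquad B'\ge\eta A' .$$
The last bound holds because $B'$ is a sum of $1/s$ terms, each at least $\eta sA'$. From the products we have
$$A\ge1,\qquad \tfrac12\le A'\le1-\eta/4,\qquad 1-2\eta s\le AA'<1 .$$

Send one walker to $\mathbf h+\mathbf b_1$, then a second to $\mathbf h-\mathbf b_1$. Bring the first back, and then the second. This tour multiplies $\xi$ by $(AA')^2\in[1-4\eta s,1)$ and adds
$$-\big(B(A-1)+B'A^2(1-A')\big)\,\xi\,\mathbf h .$$
The factor in large parentheses is at least $\eta^2/8$. The mirror image tour adds the opposite amount. Repeating each tour gives two clearings of $W_1$ with $\mathbf b_1\mapsto\pm\tau_1\mathbf h$, where $\tau_1\ge\eta/(32s)$.

**Magnifying.** Suppose $W_{k-1}$ has clearings $Z_\pm$ with $\mathbf b_{k-1}\mapsto\pm\tau_{k-1}\mathbf h$. Apply one of them. Then repeat the following round: move the walker at $\mathbf b_{k-1}$ to $\mathbf b_{k-1}+s\mathbf b_k$, apply $Z_+$, move the walker back, and apply $Z_-$. The clearings $Z_\pm$ do not use this walker, so they can be applied while it is away.

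If $k<r$, a round multiplies the $\mathbf b_k$ coordinate $\xi$ by $1-\eta s^2$ and adds $2\eta s\,\xi\,\tau_{k-1}\mathbf h$. Exchanging $Z_+$ and $Z_-$ changes the sign of the added term. In the limit we have clearings of $W_k$ with $\mathbf b_k\mapsto\pm\tau_k\mathbf h$, where $\tau_k=2\tau_{k-1}/s$.

**Growth.** If $k=r$, one round multiplies $\mathbf h$ by
$$(1+\eta s\tau_{r-1})(1-\eta s^2+\eta s\tau_{r-1}).$$
That exceeds 1 if $\tau_{r-1}\ge s$, and so it does if $\eta\ge32s^r$. Halving the features proves (b).
■

## 6 Other Linear-TD(0) Methods

Westerdale also considers using the raw payoff in place of the excess payoff, and using the payoff of the next state. Theorems 1 and 2 allow any payoffs, and Theorem 3 allows any bounded payoffs. So they cover both variants with the same $\varepsilon_0$.

For the same reason they cover the TD(0) method of [10], used with a constant step size, in which a running average stands in for the unknown average payoff. Theorem 1 also covers a system that averages its adjustments over several simultaneous paths, since an average of flows is a flow.

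## 7 What's New Here?

The main new result is Theorem 1. It extends average step convergence on one Markov chain to convergence of the difference of two runs on every flow, and in particular on every actual path. To my knowledge it gives the first constant step size for the actual steps of undiscounted linear-TD(0), with arbitrary features, that is safe whatever the transition probabilities are. The tracking bound of Theorem 2 and the moment bound of Theorem 3 come from the same potential.

Conclusions like those of Theorem 4 were known on aperiodic chains when $\varepsilon$ is small in terms of the chain [4, 8, 14]. The new part is that one range of $\varepsilon$ serves every chain.

Theorem 5 is also new. It shows that the powers in $\varepsilon_0$ are forced in the worst case, although particular features may tolerate much larger steps. I have not tried to optimize the factor $60^r$. The example that makes the factor $\mu$ necessary uses several walkers, and I do not know whether that factor is needed for a single path.
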